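# Betti numbers and the number of operators needed to solve generalized vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized vector quasivariational inequalities on a compact convex set, under standard convexity and closedness conditions, for an upper semicontinuous operator with compact, possibly nonconvex values. A single element of a value need not solve the problem. We bound the number of elements that must be combined in terms of the rational Betti numbers of the values. If the feasible set, or the affine hull of every value, has dimension at most $m$, then $\lfloor m/2\rfloor+1$ elements suffice for connected values, and $\lfloor\sqrt{m+1}\rfloor$ suffice for values that are complex projective spaces. If the values have no odd cohomology and Betti sum at most $\beta$, then $\beta$ elements suffice in any dimension. For a continuous operator on a set of dimension $n\ge1$, $n$ elements suffice. All four bounds are attained. We also obtain a version for sums of Shapley–Folkman type, and corresponding fixed point theorems in locally convex spaces.

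*MSC2020:* primary 49J40; secondary 47H04, 52A35, 55M20.

*Keywords:* generalized vector quasivariational inequality, gap function, Carathéodory number, Betti numbers, set-valued mapping.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980]. When the operator $T$ is set-valued, a solution $x$ can be understood in two ways: one operator $t\in T(x)$ must work for all test points $y$, or $t$ may depend on $y$ (see [Konnov and Yao 1997]). Solutions of the second kind exist whatever the shape of the values. General existence theorems for the first kind assume convex, contractible or acyclic values, and rest on the theorem of Eilenberg and Montgomery [1946] or its relatives; see [Saigal 1976; Chan and Pang 1982; Shioji 1991].

Long and Huang [2008] introduced a gap function for solutions of the first kind of generalized vector quasivariational inequalities. Their Theorem 3.1 asserts that such solutions exist with no assumption on the shape of the values. Its proof produces a solution of the second kind and then interchanges two quantifiers, and the assertion itself fails (Example 2.1). This raises the question of how many operators are really needed.

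The classical answer is to convexify $T$. In dimension $m$, Carathéodory's theorem then gives $m+1$ operators. Fenchel's theorem gives $m$ for connected values [Hanner and Rådström 1951]. For a sum of mappings, the Shapley–Folkman lemma leaves at most $m$ summands convexified [Starr 1969]. Smaller Carathéodory numbers are known under geometric hypotheses [Bárány and Karasev 2012], but connectivity alone cannot improve Fenchel's bound. Indeed, the union of the edges at one vertex of an $m$-simplex is contractible, and $m$ of its points are needed to represent the barycenter.

In this paper we show that the topology of the values does give much smaller bounds when the solution is suitably chosen. Suppose that the feasible set, or the affine hull of each value, has dimension at most $m$. For upper semicontinuous compact-valued $T$, under conditions (i) and (ii) of Section 3, we obtain the following exact worst-case numbers. Cohomology is rational.

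| Assumption on the values | Number of operators |
|---|---|
| connected | $\lfloor m/2\rfloor+1$ |
| no reduced cohomology below degree $r$ | $\lfloor m/(r+1)\rfloor+1$ |
| complex projective spaces | $\lfloor\sqrt{m+1}\rfloor$ |
| no odd cohomology, Betti sum at most $\beta$ (no dimension bound needed) | $\beta$ |
| none, but $T$ is continuous and the feasible set has dimension $n\ge1$ | $n$ |

The first three lines come from Theorem 3.1, which covers arbitrary bounds on the Betti numbers and sums of mappings. Its optimality is proved for the families in Remark 3.2; we do not claim it for every sequence of Betti numbers.

The proofs use spaces of formal barycenters. These occur in [Bahri and Coron 1988], and their homology was determined through symmetric products by Kallel and Karoui [2011]. We combine that computation with a variant of the sheaf-theoretic proof of the Vietoris–Begle theorem, which lets the dimension of the values replace that of the feasible set.

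## 2. Solutions of order $k$ and their gap functions

Let $X$ and $Y$ be real Hausdorff topological vector spaces, and let $E\subset X$ be nonempty, compact and convex. Give $L=L(X,Y)$ a Hausdorff vector topology in which the evaluations $t\mapsto\langle t,u\rangle$ are continuous. For $x\in E$, let $C(x)\ne Y$ be a convex cone with nonempty interior.

Let $K:E\to2^E$ have nonempty convex values, and let $T:E\to2^L$ be upper semicontinuous with nonempty compact values. (Our $T(x)$ is the $T(x,x)$ of Long and Huang.) Let $\eta:E\times E\to X$ and $h:E\times E\to Y$ vanish on the diagonal. Put
$$f(x,t,y)=\langle t,\eta(y,x)\rangle+h(y,x),\qquad S=\{x\in E:x\in K(x)\}.$$
Write $\operatorname{co}_kA$ for the set of convex combinations of at most $k$ points of $A$. We consider two problems.

$(P_k)$ Find $x^*\in S$ and $t^*\in\operatorname{co}_kT(x^*)$ such that
$$f(x^*,t^*,y)\notin-\operatorname{int}C(x^*)\qquad\text{for all }y\in K(x^*).\tag{1}$$

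$(Q_k)$ Find $x^*\in S$ and $t_1,\dots,t_k\in T(x^*)$ such that, for each $y\in K(x^*)$, at least one $j$ satisfies $f(x^*,t_j,y)\notin-\operatorname{int}C(x^*)$.

**Remark 2.1.** For $k=1$, both are problem (10) of [Long and Huang 2008]. Since $f$ is affine in $t$ and $\operatorname{int}C(x^*)$ is convex, a solution of $(P_k)$ gives a solution of $(Q_k)$. We prove existence for $(P_k)$ and nonexistence for $(Q_k)$.

**Example 2.1.** Let $X=Y=\mathbb R$, $K(x)=E=[-1,1]$, $C(x)=\mathbb R_+$, $\eta(y,x)=(y-x)/2$ and $h=0$. Let $T(x)=\{\operatorname{sign}x\}$ for $x\neq0$, and $T(0)=\{-1,1\}$. The set of $x$ such that $t(y-x)\ge0$ for some $t\in T(x)$ is the closed segment between $0$ and $y$. Thus all hypotheses of [Long and Huang 2008, Theorem 3.1] hold. However, $(P_1)$ has no solution: take $y=0$ if $x^*\ne0$, and $y=-t^*$ if $x^*=0$.

When $Y=\mathbb R^l$ and $C(x)=\mathbb R^l_+$, define
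$$\varphi_k(x)=\max_{t\in\operatorname{co}_kT(x)}\ \inf_{y\in K(x)}\ \max_{1\le i\le l}f(x,t,y)_i,\qquad x\in S.$$
The function $\varphi_1$ is the gap function of Long and Huang, and their argument applies to every $k$.

**Proposition 2.1.** *We have $\varphi_1\le\varphi_2\le\dots\le0$ on $S$, and $\varphi_k(x)=0$ if and only if $x$ solves $(P_k)$.*

*Proof.* The infimum is upper semicontinuous in $t$ and $\operatorname{co}_kT(x)$ is compact, so the maximum is attained. Taking $y=x$ shows that the infimum is at most $0$. It equals $0$ exactly when $(x,t)$ satisfies (1). □

The theorems below therefore give orders $k$ for which $\varphi_k$ attains the value $0$.

## 3. Existence theorems for solutions of order $k$

We use the following conditions, in which $W$ ranges over the compact subsets of $\{(x,t):t\in\operatorname{co}T(x)\}$.

(i) For $x,y,z\in E$, $t\in T(x)$ and $\lambda\in[0,1]$,
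$$f(x,t,\lambda y+(1-\lambda)z)\in\lambda f(x,t,y)+(1-\lambda)f(x,t,z)-C(x).$$

(ii) One of the following holds:

- (a) $S$ is closed and, for each $y\in E$, the set $K^{-1}(y)$ is open and $\{(x,t)\in W:f(x,t,y)\notin-\operatorname{int}C(x)\}$ is closed;
- (b) $X$ is locally convex, $K$ is lower semicontinuous with closed graph, and $\{(x,t,y)\in W\times E:f(x,t,y)\notin-\operatorname{int}C(x)\}$ is closed.

**Remark 3.1.** The requirements on $f$ in (ii) hold, for instance, if $X$ and $Y$ are normed, $L$ has the operator norm, $\eta$ and $h$ are continuous, and $x\mapsto Y\setminus(-\operatorname{int}C(x))$ has closed graph.

Cohomology means sheaf cohomology with coefficients in $\mathbb Q$; on compact Hausdorff spaces it is Čech cohomology. We use these standard facts about locally compact Hausdorff spaces [Bredon 1997, Chapter II; Kashiwara and Schapira 1990, Chapters I and II]:

- the exact sequence in $H_c^*$ of a closed subset and its complement, and the Künneth formula for $H^*_c$;
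- the identity $H_c^*(Z/\Gamma)=H_c^*(Z)^\Gamma$ for a finite group $\Gamma$;
- for a proper map $p$, the stalk of $R^ip_*\mathbb Q$ at $x$ is $H^i(p^{-1}(x))$, and $H_c^*(U;Rp_*\mathbb Q)=H_c^*(p^{-1}U)$ for open $U$.

In particular, a proper surjection with acyclic fibers induces an isomorphism on $H_c^*$ (Vietoris–Begle).

**Definition 3.1.** Let $b=(b_0,b_1,\dots)$, where $b_i\in\{0,1,\dots,\infty\}$. A nonempty compact Hausdorff space $A$ has *type $b$* if $\dim\widetilde H^i(A)\le b_i$ whenever $b_i$ is finite. The *cost* of an integer $k\ge1$ is
$$c_b(k)=\min\sum_{i\ge0}(i+1)n_i .$$
The minimum is over nonnegative integers $n_i$ with sum $k-1$ such that $n_i\le b_i$ for even $i$, and $n_i=0$ for odd $i$ with $b_i=0$. We put $\min\varnothing=\infty$.

Clearly $c_b(1)=0$ and $c_b(k+1)\ge c_b(k)+1$.

**Remark 3.2.** Two families will be used repeatedly.

(1) *Type $(p,r)$*, for $1\le p\le\infty$ and an integer $r\ge1$, means at most $p$ components and $H^i=0$ for $0<i<r$. Its cost is $k-1$ for $k\le p$, and $p-1+(k-p)(r+1)$ for $k\ge p$.

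(2) *Projective type* means $b_i=1$ for even $i\ge2$ and $b_i=0$ otherwise. All complex projective spaces have this type. Its cost is $3+5+\dots+(2k-1)=k^2-1$.

**Definition 3.2.** A *parametrization* of $T$ is a compact Hausdorff space $G$ with a continuous surjection $G\to E$ and a continuous map $\tau:G\to L$ such that $T(x)=\tau(G_x)$. Here and below, a subscript $x$ denotes the fiber over $x$. The mapping $T$ has *type $b$* if it has a parametrization whose fibers have type $b$.

This follows the usual treatment of admissible mappings [Górniewicz 2006]. The graph of $T$ is a parametrization, so $T$ has type $b$ whenever all its values do.

**Definition 3.3.** A compact set $W\subset E\times L$ has the *coincidence property* if, for every polytope $P\subset E$ and every continuous $g:W\to P$, some $(x,t)\in W$ satisfies $g(x,t)=x$.

The first lemma is the selection argument of Browder [1968], with the constraint handled as in [Long and Huang 2008].

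**Lemma 3.1.** *Assume* (i) *and* (ii). *If a compact subset $W$ of the graph of $\operatorname{co}T$ has the coincidence property, then some $(x^*,t^*)\in W$ satisfies $x^*\in S$ and* (1).

*Proof.* Let $K':E\to 2^E$ have nonempty convex values and open sets $K'^{-1}(y)$. Let $S'$ be a closed set containing its fixed points. We claim that some $(x,t)\in W$ has $x\in S'$ and $K'(x)\cap D(x,t)=\varnothing$, where
$$D(x,t)=\{y\in E:f(x,t,y)\in-\operatorname{int}C(x)\}.$$
Condition (i) extends to $t\in\operatorname{co}T(x)$, so $D(x,t)$ is convex. Also $x\notin D(x,t)$.

Suppose the claim fails. Put $\Phi(x,t)=K'(x)\cap D(x,t)$ for $x\in S'$, and $\Phi(x,t)=K'(x)$ otherwise. These sets are nonempty and convex, and $\Phi^{-1}(y)$ is open in $W$ for each $y$. A partition of unity subordinate to a finite subcover gives a continuous selection $g$ of $\Phi$ with values in a polytope in $E$. At a point where $g(x,t)=x$ we have $x\in K'(x)$. Hence $x\in S'$ and $x\in D(x,t)$, a contradiction.

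In case (a), take $K'=K$ and $S'=S$.

In case (b), let $V$ be an open convex symmetric neighborhood of $0$, and take
$$K'(x)=(K(x)+V)\cap E,\qquad S'=\{x\in E:x\in K(x)+\overline V\}.$$
Lower semicontinuity makes $K'^{-1}(y)$ open, and compactness of the graph of $K$ makes $S'$ closed. The claim gives points $(x_V,t_V)\in W$. As $V$ shrinks, a subnet converges to some $(x^*,t^*)\in W$, and $x^*\in K(x^*)$ because the graph of $K$ is closed. If $y\in K(x^*)\cap D(x^*,t^*)$, then eventually $D(x_V,t_V)$ contains a fixed neighborhood of $y$ and $K(x_V)$ meets that neighborhood. This contradicts the choice of $(x_V,t_V)$. □

For a nonempty compact Hausdorff space $A$, let $B_k(A)$ be the space of probability measures supported on at most $k$ points of $A$, with the weak* topology. It is a compact Hausdorff quotient of $A^k\times\Delta^{k-1}$. The next lemma is a rational form of the computation of Kallel and Karoui [2011]. We include a proof for arbitrary compact spaces.

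**Lemma 3.2.** *Let $V$ be the graded vector space with $V^{i+1}=\widetilde H^i(A)$. Naturally in $A$, the space $\widetilde H^{i}(B_k(A))$ is the part of degree $i+1$ of $(V^{\otimes k})^{\mathfrak S_k}$, where permutations act with the usual graded signs. Consequently:*

(1) *if $A$ has type $b$, then $\widetilde H^i(B_k(A))=0$ for $i<c_b(k+1)-1$;*

(2) *if $A$ has no odd cohomology and $\sum_i\dim H^i(A)\le k$, then $B_k(A)$ is acyclic.*

*Proof.* Let $M_k$ be the space of finite nonnegative measures on $A$ supported on at most $k$ points. It is the open cone over $B_k(A)$, so $H_c^{i+1}(M_k)=\widetilde H^i(B_k(A))$ and $H_c^*(M_1)=V$.

Addition gives a surjection $M_1^k/\mathfrak S_k\to M_k$. It is proper because total mass is a proper function on both spaces. Its fiber over $0$ is a point.

Consider the fiber over $\sum_{s=1}^j w_s\delta_{a_s}$, with distinct $a_s$ and positive $w_s$. Record in decreasing order the masses that the $k$ summands place at each $a_s$. This identifies the fiber with the set of nonnegative $j\times k$ matrices that have nonincreasing rows, row sums $w_s$, and at most $k$ nonzero entries. The first column of such a matrix is positive. Hence this set is star-shaped about the matrix whose only nonzero column is $(w_s)$.

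The Vietoris–Begle theorem, the formula for finite quotients and the Künneth formula now give $H_c^*(M_k)=(V^{\otimes k})^{\mathfrak S_k}$.

This space is spanned by symmetrizations of tensor products of homogeneous basis vectors of $V$. A symmetrization vanishes if a basis vector of odd degree is repeated, and such vectors come from even cohomology of $A$. So, for $A$ of type $b$, every nonzero symmetrization has degree at least $c_b(k+1)$. This proves (1). In case (2), $V$ has at most $k-1$ basis vectors, all of odd degree, so every symmetrization vanishes. □

**Lemma 3.3.** *Let $A_1,\dots,A_N$ have types with costs $c_1,\dots,c_N$, and let $m\ge1$ be an integer. Put*
$$\mathcal K=\Big\{(k_1,\dots,k_N):\sum_jc_j(k_j)\le m\Big\},\qquad Z=\bigcup_{(k_j)\in\mathcal K}\ \prod_jB_{k_j}(A_j).$$
*Then $Z$ is nonempty and $\widetilde H^i(Z)=0$ for $i<m$.*

*Proof.* The set $\mathcal K$ contains $(1,\dots,1)$ and is closed under decreasing coordinates. Since $c_j(k)\ge k-1$, the space $Z$ is a closed subset of $Q=\prod_jB_{m+1}(A_j)$. By Lemma 3.2 and the Künneth formula, $\widetilde H^i(Q)=0$ for $i<m$.

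Put $U_{j,k}=B_k(A_j)\setminus B_{k-1}(A_j)$, with $B_0=\varnothing$. For $k\ge2$ there is an exact sequence
$$\widetilde H^{i-1}(B_{k-1}(A_j))\to H^i_c(U_{j,k})\to\widetilde H^i(B_k(A_j)).$$
Both outer terms vanish for $i<c_j(k)$. Thus $H_c^i(U_{j,k})=0$ for $i<c_j(k)$, and this is trivially true for $k=1$ as well.

The set $Q\setminus Z$ is a finite disjoint union of strata $\prod_jU_{j,k_j}$ with $\sum_jc_j(k_j)\ge m+1$. Each has $H_c^i=0$ for $i\le m$. Adding the strata in order of increasing $\sum_jk_j$ gives a filtration of $Q\setminus Z$ by closed subsets. Hence $H^i_c(Q\setminus Z)=0$ for $i\le m$, and $H^i(Q)\to H^i(Z)$ is an isomorphism for $i<m$. □

For a continuous surjection $p:Z\to B$ of compact Hausdorff spaces, let $\mathcal R_p$ be the cone of the canonical morphism $\mathbb Q_B\to Rp_*\mathbb Q_Z$ in the derived category of sheaves on $B$. The stalk of its cohomology sheaf $\mathcal H^i(\mathcal R_p)$ at $x$ is $\widetilde H^i(Z_x)$.

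**Lemma 3.4.** *Let $B$ be a compact convex set of finite dimension $n\ge1$. Suppose that $\mathbb Q_B\to Rp_*\mathbb Q_Z$ has a left inverse, or that $H_c^{n-1}(\operatorname{ri}B;\mathcal R_p)=0$. Then every continuous $g:Z\to B$ agrees with $p$ at some point.*

*Proof.* Under either assumption, applying $H_c^*(\operatorname{ri}B;\cdot)$ shows that
$$p^*:\mathbb Q=H^n(B,\partial B)\to H^n(Z,p^{-1}\partial B)$$
is injective. Identify $B$ with a Euclidean ball. If $g(z)\neq p(z)$ for all $z$, move $p(z)$ in the direction $p(z)-g(z)$ until it reaches the sphere. This deforms $p$ into a map to $\partial B$ and leaves it unchanged on $p^{-1}\partial B$. Hence $p^*=0$, a contradiction. □

The conclusion of Lemma 3.4 is trivial when $B$ is a point, and we omit that case below.

**Theorem 3.1.** *Assume* (i) *and* (ii). *Let $T=T_1+\dots+T_N$, where $T_j$ has a type with cost $c_j$. Let $m\ge1$ be an integer, and suppose that either $\dim E\le m$, or $\dim\operatorname{aff}T(x)\le m$ for every $x\in E$. Then there are $x^*\in S$, positive integers $k_j$ and operators $t_j\in\operatorname{co}_{k_j}T_j(x^*)$ such that $t^*=t_1+\dots+t_N$ satisfies* (1) *and*
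$$c_1(k_1)+\dots+c_N(k_N)\le m.\tag{2}$$

*Proof.* Choose parametrizations $(G_j,\tau_j)$ of the given types. With $\mathcal K$ as in Lemma 3.3, let
$$J=\bigcup_{(k_j)\in\mathcal K}\big\{(x,\mu_1,\dots,\mu_N):x\in E,\ \mu_j\in B_{k_j}((G_j)_x)\big\}\subset E\times\prod_jB_{m+1}(G_j).$$
Each member of this finite union is a continuous image of a compact space of points $x$, atoms over $x$, and weights. So $J$ is compact. The projection $p:J\to E$ is onto, and Lemma 3.3 gives
$$\widetilde H^i(J_x)=0\qquad\text{for }i<m,\ x\in E.\tag{3}$$

Define $\bar\tau_j(\sum_s\alpha_s\delta_{z_s})=\sum_s\alpha_s\tau_j(z_s)$. This map is continuous on $B_{m+1}(G_j)$ because it is continuous in the atoms and weights. Let $W$ be the image of $J$ under
$$q(x,\mu_1,\dots,\mu_N)=\Big(x,\sum_j\bar\tau_j(\mu_j)\Big).$$
It is a compact subset of the graph of $\operatorname{co}T$, and each of its points has a representation satisfying (2). By Lemma 3.1, it suffices to prove the coincidence property. Let $g:W\to P$ be continuous, where $P\subset E$ is a polytope.

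First suppose $\dim E=n\le m$. By (3), $\mathcal R_p$ has no cohomology sheaves below degree $n$. Hence $H_c^{n-1}(\operatorname{ri}E;\mathcal R_p)=0$, and Lemma 3.4 applies to $g\circ q$.

Now suppose that every $T(x)$ has affine dimension at most $m$. Replace $J$ and $W$ by their parts over $P$, and let $\pi:W\to P$ be the projection. Since $p=\pi q$, we have morphisms
$$\mathbb Q_P\longrightarrow R\pi_*\mathbb Q_W\longrightarrow Rp_*\mathbb Q_J.\tag{4}$$
Each $W_x$ is homeomorphic to a compact subset of $\mathbb R^m$, so $H^i(W_x)=0$ for $i\ge m$.

Apply to (4) the canonical truncation to degrees at most $m-1$. The first two objects are unchanged. By (3), the composite becomes an isomorphism on all stalks, and hence an isomorphism. Therefore the first morphism in (4) has a left inverse, and Lemma 3.4 applies to $\pi$ and $g$. □

**Corollary 3.1.** *Assume* (i), (ii) *and the dimension hypothesis of Theorem 3.1.*

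(1) *If the values of $T$ have type $(p,r)$ with $p\le m+1$, then $(P_k)$ is solvable for*
$$k=p+\Big\lfloor\frac{m+1-p}{r+1}\Big\rfloor .$$
*In particular, $k=\lfloor m/2\rfloor+1$ suffices for connected values.*

(2) *If $T$ has projective type, then $(P_k)$ is solvable for $k=\lfloor\sqrt{m+1}\rfloor$.*

(3) *If $T=T_1+\dots+T_N$ and each $T_j$ has type $(1,r)$, then in Theorem 3.1 we have $t_j\in T_j(x^*)$ for all but at most $\lfloor m/(r+1)\rfloor$ indices $j$.*

*Proof.* Insert the costs from Remark 3.2 into (2). □

**Theorem 3.2.** *Assume* (i) *and* (ii). *Suppose that every value of $T$ has no odd cohomology and has Betti sum at most the integer $\beta$. Then $(P_\beta)$ is solvable. No dimension bound is required.*

*Proof.* Let $G$ be the graph of $T$, and let $J=\{(x,\mu):\mu\in B_\beta(G_x)\}$. Define $p$, $q$ and $W$ as before, so that $W$ is the graph of $\operatorname{co}_\beta T$. The fibers of $p$ are acyclic by Lemma 3.2(2). Thus $\mathcal R_p=0$ over every polytope in $E$. Lemma 3.4 gives the coincidence property, and Lemma 3.1 gives the solution. □

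**Theorem 3.3.** *Assume* (i) *and* (ii). *If $\dim E=n$ with $1\le n<\infty$, and $T$ is also lower semicontinuous, then $(P_n)$ is solvable.*

*Proof.* Use the preceding construction with $n$ in place of $\beta$. By Lemma 3.2, $\mathcal R_p$ has no cohomology sheaves below degree $n-1$. Hence $H_c^{n-1}(\operatorname{ri}E;\mathcal R_p)$ is the space of compactly supported sections of $\mathcal H^{n-1}(\mathcal R_p)$ over $\operatorname{ri}E$. We show that every section $s$ has open support. Since $\operatorname{ri}E$ is connected and noncompact, that space is then zero, and Lemmas 3.4 and 3.1 finish the proof.

Let $s(x_0)\ne0$. By Lemma 3.2, $s(x_0)$ is an alternating tensor in $\widetilde H^0(G_{x_0})^{\otimes n}$. It involves only finitely many locally constant functions. So it is the pullback of a nonzero class $\alpha\in\widetilde H^{n-1}(B_n(F))$ under a continuous surjection $\rho$ of $G_{x_0}$ onto a finite set $F$.

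Choose disjoint open neighborhoods in $G$ of the fibers of $\rho$. For $x$ in a small compact neighborhood of $x_0$, the set $G_x$ lies in their union by upper semicontinuity, and meets each of them by lower semicontinuity. Thus $\rho$ extends continuously over this neighborhood, with surjective restrictions $\rho_x:G_x\to F$.

Pulling back $\alpha$ gives a local section with the same germ as $s$ at $x_0$, so the two agree near $x_0$. Any right inverse of $\rho_x$ is continuous and induces a right inverse of $B_n(G_x)\to B_n(F)$. Therefore the pullback of $\alpha$ is nonzero on each of these fibers, and $s(x)\ne0$ near $x_0$. □

**Corollary 3.2.** *Let $X$ be locally convex, and let $T:E\to2^E$ be upper semicontinuous with nonempty compact values. Impose the hypotheses on $T$ and on the dimensions from Theorem 3.1, 3.2 or 3.3, with $X$ in place of $L$. Then some $x\in E$ satisfies, respectively,*
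$$x\in\sum_j\operatorname{co}_{k_j}T_j(x)\ \text{ with (2)},\qquad x\in\operatorname{co}_\beta T(x),\qquad x\in\operatorname{co}_nT(x).$$

*Proof.* The proofs of the coincidence property used only that $L$ is a Hausdorff topological vector space. So the corresponding compact set $W\subset E\times E$ has this property. For a convex neighborhood $V$ of $0$, take a Schauder projection $g_V$ of $E$ into a polytope in $E$, with $g_V(t)-t\in V$. We obtain $(x,t)\in W$ with $x=g_V(t)$, and hence $x-t\in V$. By compactness, $W$ meets the diagonal. □

**Remark 3.3.** For $\beta=1$, Corollary 3.2 is the Eilenberg–Montgomery theorem on convex sets. Without restrictions on the values, (2) becomes the Shapley–Folkman bound $\sum_j(k_j-1)\le m$. The case $\beta=2$ shows that if each value is a point or an even-dimensional sphere, then some $x$ lies on a segment with endpoints in $T(x)$.

## 4. Sharpness of the existence theorems

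In this section $K(x)=E$, $Y=\mathbb R$, $C(x)=\mathbb R_+$, $\eta(y,x)=(y-x)/2$ and $h=0$. Except in Remark 4.1, $E$ is the Euclidean unit ball of $X=L=\mathbb R^n$. Conditions (i) and (ii) hold. The examples transfer to any $Y$ and any constant cone $C$ as in Section 2: replace $t$ by the operator $u\mapsto\langle t,u\rangle e$, where $e\in\operatorname{int}C$.

**Lemma 4.1.** *Suppose that $0\notin\operatorname{co}_kT(x)$ for all $x\in E$, and that $\langle t,x\rangle>0$ whenever $\|x\|=1$ and $t\in T(x)$. Then $(Q_k)$ has no solution.*

*Proof.* At a boundary point, take $y=0$. At an interior point $x$, any $t_1,\dots,t_k\in T(x)$ can be strictly separated from $0$. Thus some $u$ has $\langle t_j,u\rangle<0$ for all $j$. Take $y=x+su$ with small $s>0$. □

**Theorem 4.1.** *Let $b$ be one of the types in Remark 3.2, let $k\ge2$, and let $n=c_b(k)$. There is an upper semicontinuous $T$ with compact values of type $b$ for which $(Q_{k-1})$ has no solution. For type $(1,r)$, the mapping $T$ can be chosen continuous.*

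*Proof.* Let $A\subset\mathbb R^n$ be compact, with $0\in\operatorname{int}\operatorname{co}A$. Put
$$\sigma(x)=\max_{a\in A}\langle a,x\rangle,\qquad T(x)=\{a\in A:\langle a,x\rangle=\sigma(x)\}.\tag{5}$$
This mapping is upper semicontinuous, and $\sigma(x)>0$ for $x\ne0$. Lemma 4.1 applies to $(Q_{k-1})$ if $0\notin\operatorname{co}_{k-1}A$.

*Type $(p,r)$.* Take an $n$-simplex with barycenter $0$. If $k\le p$, let $A$ consist of its $n+1=k$ vertices. If $k>p$, let $A$ consist of $p-1$ vertices together with the $r$-skeleton on the remaining $(k-p)(r+1)+1$ vertices. A representation of $0$ must give positive weight to every vertex, so it uses at least $k$ points of $A$. Each $T(x)$ is the intersection of $A$ with a face. It has type $(p,r)$ because the $r$-skeleton of a simplex is $(r-1)$-connected.

*Projective type.* Identify $\mathbb R^{k^2-1}$ with the traceless Hermitian $k\times k$ matrices, and take
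$$A=\{vv^*-I/k:v\in\mathbb C^k,\ \|v\|=1\}.$$
The spectral theorem gives $0\in\operatorname{int}\operatorname{co}A$. Since $I$ has rank $k$, we have $0\notin\operatorname{co}_{k-1}A$. The set $T(x)$ is the projective space of the top eigenspace of $x$.

*A continuous mapping of type $(1,r)$.* Here $A$ is the $r$-skeleton of the $n$-simplex. On each open $r$-face, put $\psi(a)=(\sum_i1/a_i)^{-1}$, where the $a_i$ are the $r+1$ barycentric coordinates. Extend $\psi$ continuously by $0$ to the lower faces.

This multiple of the harmonic mean is strictly concave on each open $r$-face. As a function of the $a_i$, it is homogeneous of degree one, with partial derivatives $\psi^2/a_i^2\le1$. Choose $\varepsilon>0$ with $\sigma>2\varepsilon$ on the unit sphere, and define
$$\gamma_x(a)=\langle a,x\rangle-\sigma(x)+2\varepsilon-\varepsilon\psi(a),\qquad T(x)=\{a\in A:\gamma_x(a)\ge0\}.$$
This mapping has closed graph and satisfies the hypotheses of Lemma 4.1 for $(Q_{k-1})$.

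Fix $x$, a vertex $v$ maximizing $\langle\cdot,x\rangle$, and the union $A_v$ of the closed $r$-faces containing $v$. For $a\in A_v$ and $0\le s\le1$, we have $\psi((1-s)a+sv)\le(1-s)\psi(a)+s$. Therefore
$$\gamma_x((1-s)a+sv)\ge(1-s)\gamma_x(a)+s\varepsilon.\tag{6}$$
So $T(x)\cap A_v$ contains $v$ and is star-shaped about it.

The set $A\setminus A_v$ is a disjoint union of open $r$-faces $F$. On each of them $\gamma_x$ is strictly convex, so $O=F\setminus T(x)$ is open and convex. If $O$ is nonempty, then $H_c^*(O)\to H_c^*(F)$ is an isomorphism; otherwise $F\cap T(x)=F$. In either case $H_c^i(F\cap T(x))=0$ for $i<r$. It follows that
$$\widetilde H^i(T(x))=H_c^i(T(x)\setminus A_v)=0\qquad\text{for }i<r.$$

Finally, (6) and strict convexity show that every point of $T(x)$ is a limit of points at which $\gamma_x>0$. Each such point belongs to $T(x')$ for all $x'$ near $x$. Hence $T$ is lower semicontinuous. □

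**Remark 4.1.** Taking the largest $k$ with $c_b(k)\le m$ shows that parts (1) and (2) of Corollary 3.1 are sharp. The projective example with $k=\beta$ shows that Theorem 3.2 is sharp even for connected values.

For sums, take a product of these examples with parameters $k_1,\dots,k_N$, using a single point when $k_j=1$. Let $T_j$ act in the $j$th factor. The dimension is $\sum_jc_j(k_j)$. Varying $y$ in one factor at a time shows that any solution of (1) uses at least $k_j$ elements of $T_j(x^*)$. Thus (2) is optimal for these types.

**Remark 4.2.** Let $A\subset\mathbb R^m$ be the joint numerical range of $m$ Hermitian matrices. Move a relative interior point of $\operatorname{co}A$ to $0$, and work in the span of $A$. The mapping (5) is parametrized by projective spaces of top eigenvectors, and (1) forces $x^*=t^*=0$. Corollary 3.1(2) and compactness give $\operatorname{co}A=\operatorname{co}_kA$ for $k=\lfloor\sqrt{m+1}\rfloor$. This recovers a known rank bound [Au-Yeung and Poon 1979], whose case $m=2$ is the Toeplitz–Hausdorff theorem.

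We now show that Theorem 3.3 is sharp, even for small perturbations of the identity. Continuous finite-valued mappings of the disk without fixed points go back to O'Neill [1957]. We need two further results. Write $\mathcal F(U)$ for the nonempty finite subsets of a metric space $U$, with the Hausdorff metric.

- If $U$ is nonempty, connected and locally path-connected, then $\mathcal F(U)$ is an absolute retract, and hence contractible [Curtis and Nguyen 1985].
- If $Z$ is a finite-dimensional compact metric space and $M$ is a topological space, then every open subset of $Z\times M$ whose fibers over $Z$ are nonempty and contractible contains the graph of a continuous map $Z\to M$ [Uspenskij 1998].

**Theorem 4.2.** *Let $n\ge2$ and $0<\varepsilon<1$. There is a continuous finite-valued $T$ with $\|t-x\|<\varepsilon$ for all $x\in E$ and $t\in T(x)$, for which $(Q_{n-1})$ has no solution.*

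*Proof.* Let $\mathcal M_0$ be the space of continuous maps $E\to\mathcal F(\mathbb R^n)$, with the uniform metric. Let $\mathcal M_k$ consist of those $F$ with $0\notin\operatorname{co}_kF(x)$ for all $x$. We prove that $\mathcal M_k$ is dense in $\mathcal M_{k-1}$ for $1\le k\le n-1$. Approximating $x\mapsto\{x\}$ by a member of $\mathcal M_{n-1}$ and applying Lemma 4.1 then proves the theorem.

Fix $F_0\in\mathcal M_{k-1}$. Choose an open neighborhood $\mathcal U$ of $F_0$ and $\rho>0$ such that the values of all $F\in\mathcal U$ lie in one bounded set and
$$\|w\|>5\rho\qquad\text{for }F\in\mathcal U,\ x\in E,\ w\in\operatorname{co}_{k-1}F(x).\tag{7}$$
For $k=1$, condition (7) is vacuous.

Let $O_F(x)$ be the set of linear combinations, with nonpositive coefficients, of at most $k-1$ points of $F(x)$. For $k=1$ it is $\{0\}$. Condition (7) bounds the coefficients of any bounded family of such combinations. Hence the relation $u\in O_F(x)$ is closed in $\mathcal U\times E\times\mathbb R^n$. If $0\in\operatorname{co}_kF(x)$, then $F(x)$ meets $O_F(x)$.

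For a closed ball $D$ with center $c$ and radius $\rho$, put
$$\mathcal U_D=\{F\in\mathcal U:F(x)\cap O_F(x)\cap D=\varnothing\text{ for all }x\in E\}.$$
This set is open because $E\times D$ is compact. Finitely many such balls cover all the values, and the intersection of the corresponding sets $\mathcal U_D$ lies in $\mathcal M_k$. It therefore suffices to show that each $\mathcal U_D$ is dense in $\mathcal U$.

Let $F\in\mathcal U$. Take $0<\delta<\rho$ so small that every map within distance $\delta$ of $F$ lies in $\mathcal U$. For $(x,t)$ in the graph $Z$ of $F$, put
$$\Omega(x,t)=\{u:\|u-t\|<\delta\}\setminus O_F(x).$$
The closed set $O_F(x)$ lies in finitely many subspaces of dimension at most $n-2$. So $\Omega(x,t)$ is nonempty, open and connected. The mapping $\Omega$ has open graph, and hence so does $(x,t)\mapsto\mathcal F(\Omega(x,t))$. Since $Z$ is a compact subset of $\mathbb R^{2n}$, the two quoted results give a continuous finite-valued $\Psi$ on $Z$ with $\Psi(x,t)\subset\Omega(x,t)$.

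Choose a continuous $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|t-c\|\le2\rho$ and $0$ for $\|t-c\|\ge3\rho$. Define
$$F'(x)=\{t+\chi(t)(u-t):t\in F(x),\ u\in\Psi(x,t)\}.$$
This mapping is continuous, finite-valued and within distance $\delta$ of $F$.

Suppose that $t'\in F'(x)\cap O_{F'}(x)\cap D$. The point $t'$ comes from some $t$ with $\|t-c\|<2\rho$. Thus $t'\in\Psi(x,t)$, and so $t'\notin O_F(x)$.

Since $t'\in O_{F'}(x)$, the origin is a convex combination of $t'$, with positive weight, and at most $k-1$ further points of $F'(x)$. Since $t'\notin O_F(x)$, one of these further points, say $t''$, is not in $F(x)$. For $k=1$ this is already a contradiction.

For $k\ge2$, the definition of $F'$ gives $\|t''-c\|<4\rho$, and hence $\|t''-t'\|<5\rho$. Replacing $t''$ by $t'$ in the convex combination produces a point of $\operatorname{co}_{k-1}F'(x)$ of norm less than $5\rho$. This contradicts (7). Therefore $F'\in\mathcal U_D$, and $\delta$ can be taken arbitrarily small. □

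## References

[Au-Yeung and Poon 1979] Y.-H. Au-Yeung and Y.-T. Poon, "A remark on the convexity and positive definiteness concerning Hermitian matrices", *Southeast Asian Bull. Math.* **3** (1979), 85–92.

[Bahri and Coron 1988] A. Bahri and J.-M. Coron, "On a nonlinear elliptic equation involving the critical Sobolev exponent: the effect of the topology of the domain", *Comm. Pure Appl. Math.* **41** (1988), 253–294.

[Bárány and Karasev 2012] I. Bárány and R. Karasev, "Notes about the Carathéodory number", *Discrete Comput. Geom.* **48** (2012), 783–792.

[Bredon 1997] G. E. Bredon, *Sheaf theory*, 2nd ed., Springer, New York, 1997.

[Browder 1968] F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Math. Ann.* **177** (1968), 283–301.

[Chan and Pang 1982] D. Chan and J. S. Pang, "The generalized quasi-variational inequality problem", *Math. Oper. Res.* **7** (1982), 211–222.

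[Curtis and Nguyen 1985] D. Curtis and Nguyen To Nhu, "Hyperspaces of finite subsets which are homeomorphic to $\aleph_0$-dimensional linear metric spaces", *Topology Appl.* **19** (1985), 251–260.

[Eilenberg and Montgomery 1946] S. Eilenberg and D. Montgomery, "Fixed point theorems for multi-valued transformations", *Amer. J. Math.* **68** (1946), 214–222.

[Giannessi 1980] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems", pp. 151–186 in *Variational inequalities and complementarity problems*, Wiley, Chichester, 1980.

[Górniewicz 2006] L. Górniewicz, *Topological fixed point theory of multivalued mappings*, 2nd ed., Springer, Dordrecht, 2006.

[Hanner and Rådström 1951] O. Hanner and H. Rådström, "A generalization of a theorem of Fenchel", *Proc. Amer. Math. Soc.* **2** (1951), 589–593.

[Kallel and Karoui 2011] S. Kallel and R. Karoui, "Symmetric joins and weighted barycenters", *Adv. Nonlinear Stud.* **11** (2011), 117–143.

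[Kashiwara and Schapira 1990] M. Kashiwara and P. Schapira, *Sheaves on manifolds*, Springer, Berlin, 1990.

[Konnov and Yao 1997] I. V. Konnov and J. C. Yao, "On the generalized vector variational inequality problem", *J. Math. Anal. Appl.* **206** (1997), 42–58.

[Long and Huang 2008] X. J. Long and N. J. Huang, "Gap functions and existence of solutions for generalized vector quasivariational inequalities", *Involve* **1**:2 (2008).

[O'Neill 1957] B. O'Neill, "Induced homology homomorphisms for set-valued maps", *Pacific J. Math.* **7** (1957), 1179–1184.

[Saigal 1976] R. Saigal, "Extension of the generalized complementarity problem", *Math. Oper. Res.* **1** (1976), 260–266.

[Shioji 1991] N. Shioji, "A further generalization of the Knaster–Kuratowski–Mazurkiewicz theorem", *Proc. Amer. Math. Soc.* **111** (1991), 187–195.

[Starr 1969] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences", *Econometrica* **37** (1969), 25–38.

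[Uspenskij 1998] V. V. Uspenskij, "A selection theorem for $C$-spaces", *Topology Appl.* **85** (1998), 351–374.
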